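# Exact Monotonicity and Double Descent of the Bayes Free Energy in Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The marginal likelihood is often used to decide whether a Gaussian process (GP) should be given more covariates. Hodgkinson, van der Heide, Roosta and Mahoney (2023) showed that, under optimal regularization, its proportional limit improves with the ratio of input dimension to sample size. We prove that for Bayesian linear regression on standard Gaussian inputs, no limit is needed: each additional covariate *strictly* lowers the optimally regularized expected Bayes free energy, at *every* sample size and in *every* dimension. The proof uses an exact joint density for two quadratic forms in the resolvent of a real Wishart matrix. In the proportional limit, we replace whitening by a necessary and sufficient condition on the covariance spectrum, and extend monotonicity to labels that carry signal. For a fixed nonlinear kernel such as the Gaussian kernel, we prove that monotonicity fails, and that on whitened inputs the curve has exactly one peak.

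## 1. Introduction

Gaussian processes are a standard tool for uncertainty quantification, in part because their marginal likelihood has a closed form (Rasmussen & Williams, 2006). It is used both to tune hyperparameters and to compare models with different sets of covariates. Its dependence on the input dimension therefore matters in practice.

Hodgkinson et al. (2023, Theorem 1) found that this dependence can be monotone. Suppose the sample size $n$ and the input dimension $d$ diverge with $d/n\to c$. The limiting Bayes free energy per observation, minimized over the regularization parameter, then decreases in $c$. Their theorem assumes whitened inputs and labels independent of the inputs. A nonlinear kernel must also vary with the regularization parameter in a prescribed way.

A limit of this kind determines the free energy only up to $o(n)$. It cannot decide whether one more covariate helps, however large the dataset. It also leaves open which assumptions are responsible for the effect. We address both questions.

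- ***Exact monotonicity.*** *For standard Gaussian inputs and the linear kernel, the optimally regularized expected free energy strictly decreases from $d$ to $d+1$, for all $n,d\ge1$.*
- ***General covariance.*** *In the proportional limit, monotonicity holds at all temperatures if and only if one explicit transform of the covariance spectrum is log-concave.*
- ***Double descent.*** *For a fixed nonlinear kernel on whitened inputs, the optimally regularized limit rises to a single peak and then falls.*

| Regime | Inputs | Kernel | Error curve |
|---|---|---|---|
| Limit (Hodgkinson et al., 2023) | whitened | linear or rescaled | monotone |
| Every $n,d$ (Theorem 1) | standard Gaussian | linear | strictly monotone |
| Limit (Theorem 2) | general covariance | linear or rescaled | monotone iff (5) |
| Limit (Theorem 3) | whitened | fixed, $\beta>0$ | exactly one peak |

*Table 1. The optimally regularized Bayes free energy as a function of dimension.*

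## 2. Background

### 2.1. Gaussian Processes and Marginal Likelihood

Let $X\in\mathbb R^{n\times d}$ have rows $X_1,\dots,X_n$, and let $Y\in\mathbb R^n$ collect the labels. The model has prior $f\sim\mathcal{GP}(0,\lambda^{-1}k)$ and likelihood $Y\mid f\sim\mathcal N(f(X),\gamma I)$. Here $\lambda>0$ is the *regularization parameter* and $\gamma>0$ is the *temperature*. With $K$ the Gram matrix, the **Bayes free energy**, or negative log marginal likelihood, is

$$
\mathcal F_{n,d}(\lambda)=\tfrac12Y^\top(\gamma I+\lambda^{-1}K)^{-1}Y+\tfrac12\log\det(\gamma I+\lambda^{-1}K)+\tfrac n2\log2\pi. \tag{1}
$$

Smaller values are better. Minimizing (1) over $\lambda$ is the *empirical Bayes* procedure.

### 2.2. Bayesian Linear Regression

Take $K=XX^\top/d$, where $X$ has iid $\mathcal N(0,1)$ entries. Put $z=\lambda\gamma d$, $A=I+XX^\top/z$ and $R=A^{-1}$, and define

$$
L_d(z)=\mathbb E\log\det A,\qquad D_d(z)=\mathbb E\operatorname{tr}(I-R),\qquad V_d(z)=\mathbb E\operatorname{tr}(R-R^2).
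$$

The quantity $D_d$ is the expected number of **degrees of freedom**. Differentiation gives

$$
-zL_d'=D_d,\qquad -zD_d'=V_d>0, \tag{2}
$$

and $D_d$ is a decreasing bijection from $(0,\infty)$ onto $(0,\min\{n,d\})$. By rotation invariance, $\mathbb ER=(1-D_d/n)I$. Hence, for fixed $Y$,

$$
2\,\mathbb E\mathcal F_{n,d}(\lambda)=\frac{\|Y\|^2}{\gamma}\Big(1-\frac{D_d(z)}n\Big)+L_d(z)+n\log(2\pi\gamma). \tag{3}
$$

## 3. Related Work

**Error Curves for the Free Energy.** The closest result is that of Hodgkinson et al. (2023), who examine unwhitened inputs and the tuning of fixed nonlinear kernels experimentally. Wilson et al. (2026a) derive the limiting free energy for conjugate and neural tangent kernels. For the latter, they show that the lower bound $\frac12\log(2\pi e)$ is approached at both extremes of the aspect ratios. Our Theorem 3(a) is the analogue of that observation for classical kernels. Wilson et al. (2026b) prove that a related limit is monotone in a spectral tail parameter. These results on error curves are all asymptotic, and we know of no earlier finite-sample version of the monotonicity theorem.

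**Monotone Risk.** Nakkiran et al. (2021) prove finite-sample monotonicity of the test risk of optimally tuned ridge regression in isotropic models. Sellke & Yin (2025) study monotone learning curves for maximum likelihood estimators. These results concern prediction risk and do not control the trade-off between the two terms of (1). Matching regularized models by their degrees of freedom is a familiar device; see, for example, Patil & Du (2023).

**Wishart Resolvents.** For complex Gaussian matrices, the law of a diagonal resolvent entry is known from the study of linear receivers (Gao et al., 1998; see also Moustakas, 2011). We need the real case, jointly with the squared resolvent. Our derivation combines the angular Gaussian change of variables (Tyler, 1987), one step of bidiagonalization (Dumitriu & Edelman, 2002), and the expression of expected determinants as matching polynomials (Godsil & Gutman, 1981). We compare the resulting densities by the crossing argument of Karlin & Novikoff (1963).

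## 4. Monotonicity in Bayes Free Energy

Our main result holds at every sample size. All three theorems are proved in Appendix D.

**Theorem 1 (Exact Monotonicity).** *Let $n,d\ge1$ and $\gamma>0$. Take iid standard Gaussian inputs and the linear kernel.*

*(a) Given $\lambda>0$, let $\lambda'>0$ be the unique value that gives the same expected degrees of freedom in dimension $d+1$. Then, simultaneously for every fixed $Y\in\mathbb R^n$,*

$$
\mathbb E\mathcal F_{n,d+1}(\lambda')<\mathbb E\mathcal F_{n,d}(\lambda).
$$

*(b) Let $Y$ be any random vector independent of the inputs, with $\sigma_Y^2=n^{-1}\mathbb E\|Y\|^2<\infty$. If $\gamma<\sigma_Y^2$, an optimal regularizer exists in every dimension, and*

$$
\min_{\lambda>0}\mathbb E\mathcal F_{n,d+1}(\lambda)<\min_{\lambda>0}\mathbb E\mathcal F_{n,d}(\lambda).
$$

*If $\gamma\ge\sigma_Y^2$, no optimal regularizer exists and the infimum does not depend on $d$.*

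Matching the degrees of freedom fixes the data-fit term in (3), so only the log-determinants need comparing. By (2), the derivative of $L_d$ with respect to $D_d$ is $D_d/V_d$. The main step is therefore to show that $V_{d+1}>V_d$ at equal degrees of freedom (Proposition 1).

For more general inputs, kernels and labels, we turn to the proportional limit.

**Assumption.** *Let $n,d\to\infty$ with $d/n\to c\in(0,\infty)$.*

1. ***Inputs.*** *$X=Z\Sigma^{1/2}$, where the entries of $Z$ are iid from a fixed law with mean zero, unit variance and a finite moment of order greater than five. The eigenvalues of $\Sigma$ lie in a fixed compact subset of $(0,\infty)$, $\operatorname{tr}\Sigma=d$, and the spectral distribution of $\Sigma$ converges to $H$.*
2. ***Kernel.*** *The kernel is positive semidefinite and has one of the following forms, with $\alpha>0$ and $\beta\ge0$.*
   - *$k(x,x')=\kappa(x^\top x'/d)$, with $\kappa$ of class $C^3$ near $0$ and $C^1$ near $1$. Set $\alpha=\kappa'(0)$ and $\beta=\kappa(1)-\kappa(0)-\alpha$.*
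   - *$k(x,x')=\kappa(\|x-x'\|^2/d)$, with $\kappa$ of class $C^3$ near $2$. Set $\alpha=-2\kappa'(2)$ and $\beta=\kappa(0)-\kappa(2)-\alpha$.*
3. ***Labels.*** *$Y=Z\theta+\epsilon$, where $Z$, $\theta\sim\mathcal N(0,\rho I/n)$ and $\epsilon\sim\mathcal N(0,(1-\rho c)I)$ are independent, with $\rho\ge0$ and $\rho c<1$.*

Each whitened covariate thus explains a share $\rho/n$ of the unit label variance. The case $\rho=0$ gives labels independent of the inputs. Both $H$ and $\rho$ are held fixed as $c$ varies. Put $b=\beta/\alpha$, and for $m>0$ let

$$
\phi(m)=\int\log(1+m\sigma)\,H(\mathrm d\sigma),\qquad x(m)=m\phi'(m),\qquad \psi=\phi-x,\qquad \omega(m)=x(m)+bm .
$$

**Theorem 2 (Monotonicity for General Covariance).** *Under the Assumption, for $\gamma\in(0,1)$, the empirical Bayes value $n^{-1}\inf_\lambda\mathcal F_{n,d}(\lambda)$ converges in probability to*

$$
\mathcal F^*(c)=\tfrac12\log2\pi+\tfrac12\inf_{m>0:\;c\omega(m)<1}\big\{(1-\rho c\,x(m))M-\log M+c\psi(m)\big\},\qquad M=\frac{1-c\omega(m)}\gamma. \tag{4}
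$$

*Suppose that $\beta=0$, and consider the condition*

$$
v\mapsto\log\phi(e^v)\ \text{ is concave on }\mathbb R. \tag{5}
$$

*(a) If (5) holds, then $\mathcal F^*$ is **strictly decreasing** on $\{c>0:\rho c<1\}$, for all $\gamma\in(0,1)$ and $\rho\ge0$.*

*(b) If (5) fails and $\rho=0$, there is an interval on which $\mathcal F^*$ is **strictly increasing** for all sufficiently small $\gamma$.*

Formula (4) follows from standard random matrix theory. The new content is the criterion (5).

**Discussion of assumptions.** Hodgkinson et al. (2023) rescale the kernel with $\lambda$ so that $\alpha$ is constant and $\beta=\beta_0\lambda$. At each $\lambda$, the limiting free energy depends on $\gamma$ and $\beta$ only through $\gamma+\beta/\lambda$. Their limit is therefore the one for $\beta=0$ at temperature $\gamma+\beta_0$, and parts (a) and (b) apply to it. Their monotonicity statement is the case $H=\delta_1$, $\rho=0$ of part (a).

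At finite $n$, Gaussianity cannot be replaced by assuming only iid standardized entries. Appendix D ends with a counterexample.

**Ill-conditioned inputs.** Differentiating twice shows that (5) is equivalent to

$$
\phi(m)\int\frac{m\sigma}{(1+m\sigma)^2}\,H(\mathrm d\sigma)\le x(m)^2\qquad\text{for all }m>0.
$$

For $H=\delta_1$, this reduces to $\log(1+m)\le m$. Convolution preserves log-concavity (Prékopa, 1973), so (5) also holds whenever $\log\sigma$ has a log-concave density under $H$. This covers uniform spectra and truncated power laws of any exponent, **whatever the condition number**.

The condition can fail when the spectrum has a wide gap. Let $H$ have equal atoms at $\sigma_1$ and $N\sigma_1$. At $m=1/\sigma_1$, the left side is at least $\frac1{16}\log(1+N)$, while the right side is below one.

## 5. Double Descent in Bayes Free Energy

In practice, the kernel is usually held fixed while $\lambda$ is tuned. On the basis of experiments, Hodgkinson et al. (2023) suggest that monotonicity persists in this setting. When $\beta>0$, it does not hold over the whole range of $c$.

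**Theorem 3 (Double Descent for Fixed Kernels).** *Under the Assumption, let $\beta>0$, $\rho=0$ and $\gamma\in(0,1)$.*

*(a) For every $H$ and $c$, we have $\mathcal F^*(c)>\frac12\log(2\pi e)$. This bound is approached both as $c\to0$ and as $c\to\infty$, so $\mathcal F^*$ is not monotone.*

*(b) If $H=\delta_1$, there is a point $c^*>0$ such that $\mathcal F^*$ is strictly increasing on $(0,c^*]$ and strictly decreasing on $[c^*,\infty)$. Moreover,*

$$
c^*\le\frac{1-\gamma}{2/3+2\beta/\alpha}.
$$

A single interior peak followed by monotone decay is the definition of double descent used by Hodgkinson et al. (2023). For the Gaussian kernel $\kappa(t)=e^{-t}$, we have $2\beta/\alpha=e^2-3$, so $c^*<1/5$. The peak lies far below $d=n$, and the curve is indeed decreasing for $c\ge1/5$.

## 6. Conclusion

For Gaussian linear models, monotonicity of the tuned free energy is an exact property of Wishart matrices. Our results have three consequences for model comparison.

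- **Better evidence need not indicate a relevant covariate.** At a fixed temperature below the label variance, a pure noise covariate improves the tuned expected log marginal likelihood at every sample size.
- **Whitening is not essential in the limit.** What matters is the shape of the spectrum, through (5).
- **Rescaling a nonlinear kernel is essential.** When $\beta>0$, tuning $\lambda$ alone leaves a peak.

Theorem 1 tunes $\lambda$ to the expected free energy and takes the labels independent of the inputs. We have treated tuning to the realized inputs, correlated covariates and labels with signal only in the limit. We leave exact versions of those statements open.

## Appendix A. Expected Determinants

We repeatedly use Chebyshev's association inequality: two functions of one real random variable have nonnegative covariance if they are monotone in the same direction, and nonpositive covariance if the directions are opposite.

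Let $N$ be a $p\times q$ standard Gaussian matrix. Each $k\times k$ minor of $N$ has second moment $k!$, so the Cauchy–Binet formula gives

$$
P_{p,q}(z):=\mathbb E\det(I+NN^\top/z)=\sum_{k\ge0}\binom pk\binom qk\,k!\,z^{-k}.
$$

This equals one if $p=0$ or $q=0$. For $n\ge2$, set

$$
\eta_d(z)=\frac{P_{n-2,d-1}(z)}{P_{n-1,d-1}(z)}>0.
$$

**Lemma 1.** *If $n\ge2$, $d\ge1$ and $z'\ge z>0$, then $\eta_{d+1}(z')-\eta_d(z)\le(z'-z)/2$.*

*Proof.* Put $p=n-1$ and $q=d-1$. Let $J$ take the value $k$ with probability proportional to the $k$th term of $P_{p,q}(z)$. Since $\binom{p-1}k=\binom pk(1-k/p)$,

$$
\eta_d(z)=1-\frac{\mathbb EJ}p,\qquad \eta_d'(z)=\frac{\operatorname{Var}J}{pz}.
$$

The law of $J$ with parameter $q$ is the law with parameter $q+1$, reweighted by the decreasing function $1-k/(q+1)$. Thus $\mathbb EJ$ is nondecreasing in $q$, and $\eta_{d+1}\le\eta_d$.

Next we show that $\eta_d'\le\frac12$ whenever $d\ne n$. Let $\ell=\min\{p,q\}$ and $\tilde J=\ell-J$. The probabilities $\pi_j$ of $\tilde J$ are proportional to $\binom\ell jz^j/(|p-q|+j)!$. Hence, for $0\le j\le\ell$,

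$$
(j+1)\pi_{j+1}=\vartheta(j)\pi_j,\qquad \vartheta(j)=\frac{z(\ell-j)}{|p-q|+j+1}.
$$

Summing gives $\mathbb E\tilde J=\mathbb E\vartheta(\tilde J)$. Because $\vartheta$ is decreasing, we also have

$$
\mathbb E[\tilde J(\tilde J-1)]=\mathbb E[\tilde J\vartheta(\tilde J)]\le(\mathbb E\tilde J)^2 .
$$

Therefore $\operatorname{Var}J\le\mathbb E\tilde J\le\vartheta(0)$. When $p\neq q$, this is at most $pz/2$, as claimed.

If $d\ne n$, it follows that $\eta_{d+1}(z')\le\eta_d(z')\le\eta_d(z)+(z'-z)/2$. If $d=n$, the derivative bound applies to $\eta_{d+1}$ instead, and

$$
\eta_{d+1}(z')\le\eta_{d+1}(z)+\tfrac12(z'-z)\le\eta_d(z)+\tfrac12(z'-z).\qquad\blacksquare
$$

## Appendix B. Resolvents of Real Wishart Matrices

Take $A$ and $R$ as in Section 2.2, and let $\xi$ be an independent uniform unit vector in $\mathbb R^n$. Define $U$ and $W$ by

$$
\xi^\top R\xi=\frac1{1+U},\qquad \xi^\top(R-R^2)\xi=\frac U{(1+U)(1+U+W)}. \tag{6}
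$$

Both are well defined almost surely, since the two quadratic forms lie in $(0,1)$.

**Lemma 2 (Exact Joint Law).** *The law of $(U,W)$ is carried by $(0,\infty)\times[0,\infty)$ and is proportional to*

$$
u^{d/2-1}(1+u)^{-n/2}e^{-zu/2}\,(1+u+w)^{1/2}\,\mathrm du\,\mu_{d,z}(\mathrm dw). \tag{7}
$$

*Here $\mu_{d,z}=\delta_0$ if $n=1$, and for $n\ge2$,*

$$
\mu_{d,z}(\mathrm dw)=w^{(n-3)/2}(1+w)^{-(d+1)/2}\big(1+\eta_d(z)w\big)e^{-zw/2}\,\mathrm dw.
$$

*Proof.* If $n=1$, then $zU\sim\chi^2_d$ and $W=0$, which is (7). Let $n\ge2$.

For fixed $A$, bounded measurable $f$, and a uniform unit vector $v$,

$$
\mathbb E_\xi f(\xi)=\mathbb E_v\Big[f\Big(\frac{Av}{\|Av\|}\Big)\frac{\det A}{\|Av\|^n}\Big]. \tag{8}
$$

To see this, substitute $y=Ay'$ in $\int f(y/\|y\|)e^{-\|y\|^2}\mathrm dy$ and use polar coordinates on both sides. At $\xi=Av/\|Av\|$ we have

$$
\xi^\top R\xi=\frac{v^\top Av}{\|Av\|^2},\qquad \xi^\top(R-R^2)\xi=\frac{v^\top Av-1}{\|Av\|^2}. \tag{9}
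$$

Apply (8) to a function of these two forms and average over $A$. The law of $A$ is orthogonally invariant, so we may take $v$ to be the first coordinate vector.

Multiply $X$ on the right by an orthogonal matrix, depending only on its first row, that aligns this row with the first coordinate axis. This leaves $A$ unchanged and turns $z^{-1/2}X$ into

$$
\begin{pmatrix}\sqrt{a_1}&0\\ \zeta&X'\end{pmatrix}.
$$

Here $a_1,\zeta,X'$ are independent, $za_1\sim\chi^2_d$, and $\zeta\in\mathbb R^{n-1}$ and $X'\in\mathbb R^{(n-1)\times(d-1)}$ have iid $\mathcal N(0,1/z)$ entries. Put $a_2=\|\zeta\|^2$ and $A'=I+X'X'^\top$. Direct multiplication and a Schur complement give

$$
v^\top Av=1+a_1,\qquad \|Av\|^2=(1+a_1)^2+a_1a_2,
$$

$$
\det A=(1+a_1)\det\Big(A'+\frac{\zeta\zeta^\top}{1+a_1}\Big)=(1+a_1)\det A'+\zeta^\top\operatorname{adj}(A')\zeta.
$$

The diagonal entries of $\operatorname{adj}(A')$ have mean $P_{n-2,d-1}(z)$. Its other entries have mean zero by sign symmetry. Consequently,

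$$
\mathbb E[\det A\mid a_1,a_2]=P_{n-1,d-1}(z)\,\big(1+a_1+\eta_d(z)a_2\big).
$$

Under the weight in (8), the density of $(a_1,a_2)$ is thus proportional to

$$
\frac{1+a_1+\eta_d(z)a_2}{[(1+a_1)^2+a_1a_2]^{n/2}}\;a_1^{d/2-1}a_2^{(n-3)/2}e^{-z(a_1+a_2)/2}. \tag{10}
$$

Substitute $a_1=u/(1+w)$ and $a_2=w(1+a_1)$. This is a bijection of $(0,\infty)^2$ with Jacobian $(1+a_1)/(1+w)$, and

$$
1+a_1=\frac{1+u+w}{1+w},\qquad \|Av\|^2=(1+a_1)(1+u),\qquad a_1+a_2=u+w.
$$

Comparing (9) with (6) identifies $(u,w)$ with $(U,W)$. In the product of (10) and the Jacobian, the total power of $1+a_1$ is

$$
1-\tfrac n2+\tfrac{n-3}2+1=\tfrac12.
$$

After substituting for $1+a_1$ and $a_1$, the total power of $1+w$ is

$$
-\tfrac12-\big(\tfrac d2-1\big)-1=-\tfrac{d+1}2.
$$

The remaining factors are those in (7). ∎

The two variables in (7) interact only through $(1+u+w)^{1/2}$. The next lemma controls this interaction for any measure in $w$.

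**Lemma 3 (Concavity).** *Let $\mu$ be a nonzero finite measure on $[0,\infty)$ with finite first moment. For $y\ge1$, let*

$$
G(y)=\int(y+w)^{1/2}\mu(\mathrm dw),\qquad \chi(y)=\frac{2G'(y)}{G(y)}.
$$

*Then $-y^{-2}\le\chi'(y)<0$. Moreover, $f(h)=h\,\chi(1/(1-h))$ extends to a continuous, strictly concave function on $[0,1]$.*

*Proof.* Let $m_k(y)=G(y)^{-1}\int(y+w)^{1/2-k}\mu(\mathrm dw)$. Then $m_0=1$, $m_1=\chi$, and

$$
0<ym_{k+1}\le m_k,\qquad m_k'=(\tfrac12-k)m_{k+1}-\tfrac12m_1m_k .
$$

Thus $\chi'=-\frac12(m_2+m_1^2)$, which proves the first claim. Differentiating again,

$$
\begin{aligned}
4y\chi''&=3ym_3+(ym_1)m_2+2m_1(ym_2)+2(ym_1)m_1^2\\
&\le4m_2+4m_1^2=-8\chi'.
\end{aligned}
$$

With $y=1/(1-h)$, we have $\mathrm dy/\mathrm dh=y^2$, and so

$$
f''(h)=2y^2\chi'+hy^3(2\chi'+y\chi'')<0.
$$

Continuity at the endpoints follows from $0\le f(h)\le h(1-h)$. ∎

## Appendix C. Kernels in the Proportional Limit

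Under the Assumption, we use three published results.

- **Silverstein (1995).** Let $T$ be deterministic, $d\times d$ and positive semidefinite, with limiting spectral distribution $\nu$. The spectral distribution of $ZTZ^\top/n$ converges almost surely. For $R_T=(I+ZTZ^\top/n)^{-1}$, we have $n^{-1}\operatorname{tr}R_T\to g$, where $g$ is the unique solution in $(0,1]$ of

$$
1-g=c\int\frac{gs}{1+gs}\,\nu(\mathrm ds). \tag{11}
$$

- **Yin et al. (1988).** $\|ZZ^\top/n\|=O_P(1)$.
- **El Karoui (2010, Theorems 2.1 and 2.2).** $K=\alpha XX^\top/d+\beta I+C_n+E_n$, where $\|E_n\|\to0$ in probability. The explicit matrix $C_n$ has rank at most three and norm $O_P(n)$.

The following consequence is standard (see Tulino & Verdú, 2004). We include the argument.

**Lemma 4 (Log-Determinant and Weighted Trace).** *If the spectrum of $T$ stays in a compact subset of $(0,\infty)$, then, in probability,*

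$$
-\frac1n\log\det R_T\to\Lambda:=c\int\log(1+gs)\,\nu(\mathrm ds)-\log g+g-1,
$$

$$
\frac1{n^2}\operatorname{tr}(R_TZZ^\top)\to g(c-1+g).
$$

*Proof.* Equation (11) says that the expression for $\Lambda$ is stationary in $g$. If $T$ is replaced by $tT$, it follows that $\mathrm d\Lambda/\mathrm dt=(1-g)/t$, with $\Lambda=0$ at $t=0$. The corresponding derivative at finite $n$ is $(1-n^{-1}\operatorname{tr}R_{tT})/t$. It lies between zero and $\|ZTZ^\top/n\|$, so integration over $t\in[0,1]$ gives the first limit.

Now replace $T$ by $T+\varepsilon I$, for $\varepsilon$ near zero. The function $-n^{-1}\log\det R_{T+\varepsilon I}$ is concave in $\varepsilon$ and has a differentiable limit. Its derivative at zero, which is $n^{-2}\operatorname{tr}(R_TZZ^\top)$, therefore converges to the derivative of the limit. By stationarity and (11), this equals $c\int g(1+gs)^{-1}\nu(\mathrm ds)=g(c-1+g)$. ∎

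**Corollary 1.** *The convergence statement (4) holds.*

*Proof.* Fix $\lambda$, and put $\gamma_0=\gamma+\beta/\lambda$ and $\tau=\alpha/(c\lambda\gamma_0)$. Let

$$
B=\gamma I+K/\lambda,\qquad B_0=\gamma_0(I+\tau XX^\top/n).
$$

Both matrices are bounded below by $\gamma I$. Their difference is a matrix of norm $o_P(1)$ plus one of rank at most three and norm $O_P(n)$. By Weyl's inequality and interlacing, their log-determinants differ by $o_P(n)$. Their inverses differ by a matrix of norm $o_P(1)$ plus one of bounded rank and norm $O_P(1)$.

Given $Z$, the vector $Y$ is centered Gaussian with covariance $S=(1-\rho c)I+\rho ZZ^\top/n$. The conditional variance of $n^{-1}Y^\top B^{-1}Y$ is at most $2\|S\|^2/(n\gamma^2)$. Hence

$$
n^{-1}Y^\top B^{-1}Y=n^{-1}\operatorname{tr}(B_0^{-1}S)+o_P(1).
$$

Apply Lemma 4 with $T=\tau\Sigma$, and set $m=\tau g$ and $M=g/\gamma_0$. Equation (11) reads $g=1-cx(m)$, and we obtain

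$$
n^{-1}Y^\top B^{-1}Y\to(1-\rho c\,x(m))M,\qquad n^{-1}\log\det B\to c\psi(m)-\log M. \tag{12}
$$

Since $\gamma/\gamma_0=1-bc\tau$, we have $M=(1-c\omega(m))/\gamma$. Also $\lambda=\alpha M/(cm)$, and this formula defines a decreasing bijection from $\{m>0:c\omega(m)<1\}$ onto $(0,\infty)$.

It remains to pass to the infimum. Both left sides in (12) are monotone in $t=1/\lambda\in[0,\infty)$ and have continuous limits. They therefore converge uniformly in probability on each interval $[0,t_0]$. For $t\ge t_0$, their sum is at least the log-determinant term at $t_0$. The limit of that term diverges as $t_0\to\infty$, because either $M\to0$ or $m\to\infty$. The infima therefore converge. ∎

## Appendix D. Proofs of Main Results

**Proposition 1 (Comparison at Equal Degrees of Freedom).** *For all $n,d\ge1$, if $D_{d+1}(z')=D_d(z)$, then $V_{d+1}(z')>V_d(z)$.*

*Proof.* Use the subscript $0$ for the parameters $(d,z)$ and $1$ for $(d+1,z')$. Let $G_i,\chi_i,f_i$ be the functions of Lemma 3 for the measures $\mu_i$ of Lemma 2, and put $h=U/(1+U)$. By (7),

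$$
\mathbb E_i[(1+U+W)^{-1}\mid U]=\chi_i(1+U).
$$

It follows from (6) that the degrees of freedom in model $i$ equal $n\mathbb E_ih$, and that the value of $V$ is $n\mathbb E_if_i(h)$. We are given $\mathbb E_1h=\mathbb E_0h$, and will show that

$$
\mathbb E_1f_1(h)\ge\mathbb E_1f_0(h)>\mathbb E_0f_0(h). \tag{13}
$$

*First inequality.* For $n=1$ we have $f_1=f_0$, so let $n\ge2$. Adding a column to $X$ strictly increases $\operatorname{tr}(I-R)$ at fixed $z$, almost surely. Since $D_{d+1}$ is decreasing, this forces $z'>z$. Now

$$
\frac{\mathrm d}{\mathrm dw}\log\frac{\mathrm d\mu_1}{\mathrm d\mu_0}
=-\frac1{2(1+w)}+\frac{\eta_{d+1}(z')}{1+\eta_{d+1}(z')w}-\frac{\eta_d(z)}{1+\eta_d(z)w}-\frac{z'-z}2 .
$$

The map $\eta\mapsto\eta/(1+\eta w)$ is increasing and $1$-Lipschitz on $[0,\infty)$. By Lemma 1, the display is therefore negative, and $\mathrm d\mu_1/\mathrm d\mu_0$ is decreasing.

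The function $w\mapsto(y+w)^{-1}$ is also decreasing. Chebyshev's inequality, under the probability measure proportional to $(y+w)^{1/2}\mu_0(\mathrm dw)$, gives $\chi_1(y)\ge\chi_0(y)$. Hence $f_1\ge f_0$.

*Second inequality.* Let $p_i$ be the density of $U$ in model $i$. By (7),

$$
\frac{p_1(u)}{p_0(u)}\propto u^{1/2}e^{-(z'-z)u/2}\,\frac{G_1(1+u)}{G_0(1+u)}.
$$

Lemma 3 then yields

$$
\Big(\log\frac{p_1}{p_0}\Big)''(u)=-\frac1{2u^2}+\frac{\chi_1'(1+u)-\chi_0'(1+u)}2\le-\frac1{2u^2}+\frac1{2(1+u)^2}<0.
$$

The two probability densities are thus distinct, and $\{p_1>p_0\}$ is a nonempty open interval. Let $(h_-,h_+)\subseteq(0,1)$ be its image under $u\mapsto u/(1+u)$. Let $\ell$ be the affine function that agrees with $f_0$ at $h_-$ and $h_+$.

By strict concavity, $f_0-\ell$ is positive on $(h_-,h_+)$ and nonpositive elsewhere. Also $\mathbb E_1\ell(h)=\mathbb E_0\ell(h)$, because the means of $h$ agree. Therefore

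$$
\mathbb E_1f_0(h)-\mathbb E_0f_0(h)=\int_0^\infty(f_0-\ell)\Big(\frac u{1+u}\Big)\,\big(p_1(u)-p_0(u)\big)\,\mathrm du>0.\qquad\blacksquare
$$

**Proof of Theorem 1.** (a) Let $z_d$ be the inverse function of $D_d$. Since $L_d(z)\to0$ as $z\to\infty$, equation (2) gives

$$
L_d(z_d(y))=\int_0^y\frac{s\,\mathrm ds}{V_d(z_d(s))},\qquad 0<y<\min\{n,d\}.
$$

By Proposition 1, the integrand strictly decreases when $d$ is replaced by $d+1$. Take $y=D_d(\lambda\gamma d)$ and $\lambda'=z_{d+1}(y)/(\gamma(d+1))$. In (3), the data-fit terms of the two models agree, and the log-determinant term is strictly smaller in dimension $d+1$.

(b) Averaging (3) over $Y$ gives

$$
2\,\mathbb E\mathcal F_{n,d}(\lambda)=\frac{n\sigma_Y^2}\gamma+n\log(2\pi\gamma)+\Big[L_d(z)-\frac{\sigma_Y^2}\gamma D_d(z)\Big].
$$

The bracket tends to $+\infty$ as $z\to0$. As $z\to\infty$, both $L_d$ and $D_d$ are asymptotic to $nd/z$. If $\gamma<\sigma_Y^2$, the bracket thus tends to zero from below and attains its minimum. Apply (a) at a minimizer and average over $Y$ to obtain the strict inequality.

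If $\gamma\ge\sigma_Y^2$, the bracket is positive, since $\log(1+t)>t/(1+t)$ for $t>0$. Its infimum is then zero and is not attained. ∎

For the remaining theorems, $\rho b=0$. The function $\omega$ increases from $(0,\infty)$ onto $(0,1)$ if $b=0$, and onto $(0,\infty)$ if $b>0$. On this range, define $r$ by

$$
r(\omega(m))=\frac{\psi(m)}{\omega(m)}.
$$

We have $\psi'=-m\phi''>0$ and $\psi(m)=O(m^2)$ at zero, so $r>0$ and $r(0+)=0$. With $s=c\omega(m)$, the expression minimized in (4) becomes

$$
\Phi_c(s)=Q(s)+s\,r(s/c),\qquad Q(s)=\frac{(1-s)(1-\rho s)}\gamma-\log\frac{1-s}\gamma. \tag{14}
$$

Its domain is $0<s<\min\{1,c\}$ if $b=0$, and $0<s<1$ if $b>0$. Its right derivative at zero is $1-(1+\rho)/\gamma<0$, and it diverges at the right endpoint. It therefore has an interior minimizer. The ratio $c$ enters (14) only through the argument of $r$.

**Proof of Theorem 2.** Convergence is Corollary 1. When $b=0$,

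$$
\frac1{1+r(x(e^v))}=\frac{\mathrm d}{\mathrm dv}\log\phi(e^v),
$$

so (5) holds exactly when $r$ is nondecreasing.

(a) The function $r$ is real analytic and nonconstant, so under (5) it is strictly increasing. Let $s$ minimize $\Phi_c$ and let $c'>c$. Then $s$ lies in the domain of $\Phi_{c'}$, and $\Phi_{c'}(s)<\Phi_c(s)$.

(b) If (5) fails, choose $0<x_1<x_2<x_3<1$ with $r$ strictly decreasing on $[x_1,x_3]$. Put $\mathcal I=[1/x_3,1/x_2]$. The derivative of $y\mapsto yr(y)$ at $y=x(m)$ is $\psi'(m)/x'(m)$, so it is bounded by a constant $C$ on $(0,x_3]$.

For $c\in\mathcal I$, any minimizer $s$ of $\Phi_c$ is a stationary point, and hence

$$
\frac1{1-s}\ge\frac1\gamma-C.
$$

For all sufficiently small $\gamma$, this gives $s\ge x_1/x_2$, uniformly over $c\in\mathcal I$. If $c'<c$ also lies in $\mathcal I$, then $x_1\le s/c<s/c'\le x_3$. Thus $\Phi_{c'}(s)<\Phi_c(s)$, and $\mathcal F^*(c')<\mathcal F^*(c)$. ∎

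**Proof of Theorem 3.** (a) With $\rho=0$, we have $Q\ge1$, with equality at $s=1-\gamma$. Since the minimizer of $\Phi_c$ is interior and $r>0$,

$$
1<\min_s\Phi_c(s)\le1+(1-\gamma)\,r\Big(\frac{1-\gamma}c\Big).
$$

As $m\to\infty$, $\psi(m)=O(\log m)$ and $\omega(m)\ge bm$. So $r$ vanishes at infinity as well as at zero, which proves (a).

(b) For $H=\delta_1$ and any $r_0>0$,

$$
(\psi-r_0\omega)'(m)=\frac{m-r_0\big(1+b(1+m)^2\big)}{(1+m)^2}.
$$

This derivative has at most two zeros, and $\psi-r_0\omega$ vanishes at $m=0$. By Rolle's theorem, $r$ takes each positive value at most twice. Since $r$ is continuous, positive and vanishes at both ends, it strictly increases to a single peak and then strictly decreases.

Let $c_1<c_2<c_3$, and let $s$ minimize $\Phi_{c_2}$. The shape of $r$ gives $\Phi_{c_2}(s)>\min\{\Phi_{c_1}(s),\Phi_{c_3}(s)\}$. Therefore

$$
\mathcal F^*(c_2)>\min\{\mathcal F^*(c_1),\mathcal F^*(c_3)\}. \tag{15}
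$$

The map $v\mapsto r(e^v)$ is uniformly continuous, so $\mathcal F^*$ is continuous by (14). By (a), it attains its maximum at some $c^*$. Inequality (15) then gives strict monotonicity on each side of $c^*$.

To locate the peak, note that $m\omega'/\omega\le1$, since $\omega$ is concave and vanishes at zero. At $m=2$,

$$
\frac{m\psi'}\psi=\frac{4/9}{\log3-2/3}>1.
$$

Hence $r'(\omega(2))>0$, and $r$ is strictly increasing on $(0,\omega(2)]$, where $\omega(2)=2/3+2b$.

Both terms of $\Phi_c$ increase for $s\ge1-\gamma$, so every minimizer satisfies $s\le1-\gamma$. If $c'>c\ge(1-\gamma)/\omega(2)$ and $s$ minimizes $\Phi_c$, then $s/c'<s/c\le\omega(2)$, and so $\Phi_{c'}(s)<\Phi_c(s)$. Thus $c^*\le(1-\gamma)/\omega(2)$. ∎

**Remark (Non-Gaussian inputs).** Take $n=1$, $Y=1$ and $\gamma<1$. Up to an additive constant, twice the tuned expected free energy is

$$
J_d=\inf_{t>0}\mathbb E\,f\Big(t\sum_{j\le d}X_{1j}^2\Big),\qquad f(y)=\log(1+y)-\frac y{\gamma(1+y)}.
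$$

Write $\min f=-5\delta<0$. Let the entries be iid and symmetric, with $X_{1j}^2=e^{\delta/\varepsilon}$ with probability $\varepsilon$, and $X_{1j}^2=1$ otherwise. Rescaling them to unit variance does not change $J_d$.

Taking $t$ to be the minimizer of $f$ gives $\limsup_{\varepsilon\to0}J_1\le-4\delta$. For $d=2$, choose $t_0>0$ with $f\ge-\delta$ on $[0,2t_0]$. If $t\le t_0$, the expectation is at least $-\delta-10\varepsilon\delta$. If $t\ge t_0$, it is at least

$$
-5\delta+(2\varepsilon-\varepsilon^2)\big(\delta/\varepsilon+\log t_0-1/\gamma\big).
$$

Hence $\liminf_{\varepsilon\to0}J_2\ge-3\delta$. For small $\varepsilon$ we have $J_2>J_1$, so the conclusion of Theorem 1(b) fails for these inputs.
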